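\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{Observability of generic linear and nonlinear systems with binary sensors: crossing counts and stability results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks how many threshold crossings of a binary sensor determine the state of an autonomous system of order $n$. The known sufficient number applies to linear systems and grows with the length of the observation window. It is shown that, for generic systems, a number depending on $n$ alone is enough, for every initial state and however sparse the crossings are. With a constant nonzero threshold, $3n^2$ crossings suffice for almost every observable linear system, and $2n^3$ crossings, not all at the same state, suffice for almost every undamped one. Both counts follow from an explicit bound on the common zeros of exponential sums with generic frequencies, which is a quantitative generic case of a conjecture of Shapiro. For every smooth flow with countably many equilibria and almost every polynomial perturbation of the output map, $2n$ crossings at distinct states suffice, and for $n\ge2$ this number is optimal. Finally, for bounded trajectories of these systems having the required number of switchings at well-separated states in each window, a moving horizon estimator solved to global optimality has an asymptotic error of the order of the sampling interval plus the noise bounds.
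\end{abstract}

\section{Introduction}

A binary sensor reports only whether a physical variable lies above or below a threshold. Level and pressure switches, lambda probes and proximity detectors are of this type. The same information pattern arises when a remote node transmits only if its measurement crosses a prescribed level. The value of the output is then known at the crossing instants and nowhere else. Hence, the first question in the design of a state estimator is how many crossings have to be observed.

For linear systems, this question has been treated as one of irregular sampling \cite{WXY,Wang11}; see also \cite{ZA,KLM} for observability from irregular samples. By \cite{Wang11}, the state of an observable system of order $n$ is determined by any $k$ output samples in a window of length $L$, provided that
\begin{equation}\label{nyquist}
k>2(n-1)+L\,\omega_{\max}/\pi ,
\end{equation}
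where $\omega_{\max}$ is the largest imaginary part of an eigenvalue. Battistelli, Chisci and Gherardini \cite{BCG} proved the stability of \textit{moving horizon estimation} (MHE) with binary sensors under a rank assumption on the switching instants. To enforce it, they relied on a condition of the form (\ref{nyquist}) and suggested rapidly oscillating thresholds. For a fixed threshold they checked the assumption by simulation, and for nonlinear systems they left open the link between observability and the number of crossings. Thresholds adapted on line are studied, for instance, in \cite{CGV}.

For nonlinear systems with continuous-valued outputs, $2n+1$ samples at prescribed instants generically determine the state \cite{Aeyels,Takens,SYC,Sontag}, and $n+1$ are enough if a null set of states is disregarded \cite{BGS}. Intervals between passages through a surface were proposed as reconstruction coordinates in \cite{HK}. The embedding theorems for event times in \cite{Sauer,HB} concern integrate-and-fire mechanisms, or sampling intervals that are smooth functions of the state. They do not cover threshold crossings, since the time to the next crossing is in general a discontinuous function of the state.

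The present paper starts from the observation that crossing instants are not arbitrary sampling instants. Condition (\ref{nyquist}) rules out that \emph{one} output signal vanishes at all the samples. A binary sensor confuses two states only if \emph{two} signals reach the threshold at the same instants, which is much more restrictive. For linear systems, this leads to the common zeros of two exponential sums. Shapiro \cite{Shapiro} conjectured that there are finitely many unless the sums have a common factor. This is known when the frequencies of one sum are commensurable \cite{vdPT}, and in general it follows from Schanuel's conjecture \cite{DMT}; see also \cite{Zilber}. For generic exponents, an unconditional Schanuel property was derived in \cite{BKW} from a theorem of Ax \cite{Ax}, and the idea of treating generic frequencies by Ax's method is borrowed from there. To the best of the author's knowledge, these works give no explicit count of the common zeros, which is what estimation requires.

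The contributions are the following.
\begin{itemize}
\item For almost every observable linear system with a constant nonzero threshold, $3n^2$ crossings determine every state, regardless of the window length and of the bandwidth. For almost every undamped system the count is $2n^3$, provided that the crossings do not all occur at the same state.
\item For almost all frequencies, the common zeros of exponential sums are bounded in terms of numbers of terms only, uniformly in the coefficients and in the degrees. The quadratic order of this bound is optimal.
\item For smooth flows with countably many equilibria and generic output maps, $2n$ crossings at distinct states determine every state. For $n\ge 2$, this fails with $2n-1$ crossings on an open set of systems. This answers, for generic sensors, the question left open in \cite{BCG}.
\item For all these systems, the rank assumption in the stability analysis of MHE is replaced by a count of well-separated switchings, with constants independent of the sampling interval.
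\end{itemize}

Section II formulates the problem. Section III presents the observability results, and Section IV applies them to MHE. Section V gives examples showing the limits of the results, and Section VI concludes the paper. The proofs are collected in the Appendix.

\section{Problem formulation and preliminary considerations}

Throughout the paper, $\col(\cdot)$ stacks its arguments, $\|\cdot\|$ is the Euclidean norm, a dot denotes the scalar product, and ``almost every'' refers to the Lebesgue measure. A Laurent polynomial in $Y_1,\ldots,Y_d$ is a finite sum of terms $c_\alpha Y_1^{\alpha_1}\cdots Y_d^{\alpha_d}$, with $\alpha\in\Z^d$ and $c_\alpha\ne0$. For $\theta\in\CC^d$, the vector $\col(e^{\theta_a t})_{a=1}^d$ is written $e^{\theta t}$.

Consider the system
\begin{equation}\label{sys}
\dot x=f(x),\qquad z=h(x),\qquad
y=\begin{cases}+1,& z\ge\tau\\ -1,& z<\tau\end{cases}
\end{equation}
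where $x\in\R^n$, $z\in\R$, the maps $f$ and $h$ are smooth, and the flow $\varphi_t$ of $f$ is defined for all $t\in\R$. In the linear case, $f(x)=Ax$ and $h(x)=Cx$.

A \emph{crossing instant} of the initial state $x$ is any $t$ such that $h(\varphi_t(x))=\tau$, and $\varphi_t(x)$ is the corresponding \emph{crossing state}. Every discontinuity of $y$ occurs at a crossing instant. Crossing instants $t_1,\ldots,t_k$ of $x$ are said to \emph{determine} $x$ if no state $\tilde x\ne x$ has all of them among its crossing instants. The associated observability matrix is
\begin{equation}\label{theta}
\Theta=\col\left(\frac{\partial}{\partial x}\,h(\varphi_{t_j}(x))\right)_{j=1}^k .
\end{equation}
In the linear case, $\Theta=\col(Ce^{At_j})_{j=1}^k$, and the instants determine $x$ if and only if $\rank(\Theta)=n$.

\begin{definition}
System (\ref{sys}) is \emph{$k$-crossing observable} if, for every $x$, any $k$ crossing instants of $x$ with pairwise distinct crossing states determine $x$ and yield $\rank(\Theta)=n$.
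\end{definition}

The instants need not be consecutive, so that crossings may be missed, and they need not lie in a window of given length. The crossing states are required to be distinct because a periodic orbit repeats the same crossings forever.

\begin{remark}
Condition (\ref{nyquist}) is of little use when the threshold is constant. In fact, $z-\tau$ is the output of a linear system of order $n+1$ with the same $\omega_{\max}$. By the same result of \cite{Wang11}, it has at most $2n+L\omega_{\max}/\pi$ zeros in the window, unless it vanishes identically. Thus (\ref{nyquist}) holds only for outputs that cross the threshold at essentially the highest possible rate.
\end{remark}

\begin{remark}
Crossing observability is the relevant notion also for sampled data. For a fixed sampling interval $T_s$ and almost every observable linear system, any $n$ distinct sampling instants give full rank, since only countably many nonzero analytic determinants are involved. However, error bounds depend on the smallest singular value of the observability matrix. As $T_s\to0$, the switching instants approach the crossing instants, and this singular value is governed by (\ref{theta}).
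\end{remark}

\section{Observability analysis}

\subsection{Linear systems}

In the following result, neither the sensor nor the threshold is perturbed, and no initial state is excluded.

\begin{theorem}\label{th:lin}
Let system (\ref{sys}) be linear and let $\tau\ne0$.
\begin{enumerate}[(a)]
\item For almost every $A\in\R^{n\times n}$, every $C$ such that $(A,C)$ is observable, and every $x$, any $3n^2$ distinct crossing instants of $x$ yield $\rank(\Theta)=n$.
\item Let $n=2d$. For almost every $\omega\in\R^d$, every observable pair $(A,C)$ such that $A$ has eigenvalues $\pm i\omega_1,\ldots,\pm i\omega_d$, and every $x$, any $2n^3$ distinct crossing instants of $x$ whose crossing states are not all equal yield $\rank(\Theta)=n$.
\end{enumerate}
In particular, these systems are $3n^2$-crossing and $2n^3$-crossing observable, respectively.
\end{theorem}

The usual transversality argument does not apply to Theorem \ref{th:lin}. Up to a change of coordinates, the eigenvalues are the only parameters of an observable single-output system, and they are too few to perturb the crossing equations independently. The result is derived instead from the next theorem. A \emph{real form} of $\CC^d$ is a real subspace $\Lambda$ such that $\CC^d=\Lambda\oplus i\Lambda$. Examples are $\R^d$, $i\R^d$, and the vectors made of a given number of conjugate pairs followed by real entries.

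\begin{theorem}\label{th:exp}
Let $\Lambda$ be a real form of $\CC^d$. Almost every $\theta\in\Lambda$ has the following property. Let $P,R_1,\ldots,R_d$ be nonzero complex Laurent polynomials in $Y_1,\ldots,Y_d$ such that $R_a$ does not involve $Y_a$. If $P$ has at most $M_1$ terms and each $R_a$ has at most $M_2$ terms, then the equations
\begin{equation}\label{common}
P(e^{\theta t})=R_1(e^{\theta t})=\cdots=R_d(e^{\theta t})=0
\end{equation}
have at most $3M_1(M_2-1)$ solutions $t\in\CC$.
\end{theorem}

\begin{remark}
If $P$ and $Q$ are coprime nonzero Laurent polynomials, eliminating $Y_a$ gives a nonzero $R_a$ in the ideal that they generate. Hence Theorem \ref{th:exp} bounds the number of common zeros of $P(e^{\theta t})$ and $Q(e^{\theta t})$. This is a quantitative form of Shapiro's conjecture for sums with constant coefficients whose frequencies are integer combinations of a generic $\theta$. The coefficients are arbitrary and may depend on $\theta$.
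\end{remark}

The idea of the proof is as follows. If the bound failed on a set of positive measure, the common zeros could be chosen as analytic functions of $\theta$. A lemma of Ax then makes it possible to construct a valuation which maps these zeros to distinct points of a plane. The points lie on polygonal curves with few edges, and can be counted.

Exceptional plants and known inputs can be handled by a simpler argument if the threshold is allowed to vary. The variation may be arbitrarily small and arbitrarily slow.

\begin{proposition}\label{prop}
Let $\dot x=Ax+Bu$ and $z=Cx$, with $(A,C)$ observable and $u$ a given continuous input. Fix $T_p>0$ and replace the threshold by $\tau+\pi_c(t)$, where $\pi_c$ is the real trigonometric polynomial of period $T_p$ and degree at most $n-1$ with coefficients $c\in\R^{2n-1}$. For almost every $c$ and every initial state, any $2n-1$ crossing instants that are distinct modulo $T_p$ yield $\rank(\col(Ce^{At_j})_j)=n$.
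\end{proposition}

\subsection{Nonlinear systems}

In the nonlinear case, the vector field is kept fixed and only the output map is perturbed, in the manner of \cite{SYC}. Let $h_c$ be the sum of $h$ and the polynomial on $\R^n$ of degree at most $4n-1$ with coefficient vector $c$.

\begin{theorem}\label{th:nl}
Let $f$ have at most countably many equilibria. For almost every $c$, system (\ref{sys}) with output map $h_c$ has the following properties, where the crossing states are always assumed pairwise distinct.
\begin{enumerate}[(i)]
\item For every $x$, any $2n$ crossing instants of $x$ determine $x$.
\item For every $x$, any $2n-1$ crossing instants of $x$ yield $\rank(\Theta)=n$.
\item For almost every $x$, any $n+1$ crossing instants of $x$ determine $x$.
\end{enumerate}
In particular, the system is $2n$-crossing observable.
\end{theorem}

No assumption is made on periodic orbits or on the transversality of the crossings. The count in (i) is one less than the classical $2n+1$, because shifting two trajectories by the same time preserves their common crossings. Example 1 in Section V shows that it cannot be lowered further when $n\ge2$.

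\section{Moving horizon estimation and stability analysis}

Consider now the sampled and noisy version of (\ref{sys}),
\begin{equation}\label{disc}
x_{j+1}=\varphi_{T_s}(x_j)+w_j,\qquad z_j=h(x_j)+v_j ,
\end{equation}
with $y_j$ obtained by comparing $z_j$ with $\tau$. Let $T_s\le1$, and let the window $\mathfrak W_m=\{m-N,\ldots,m\}$ have duration $NT_s\le L$. An index $j$ is a \emph{switching instant} of $\mathfrak W_m$ if $j,j+1\in\mathfrak W_m$ and $y_j\ne y_{j+1}$. The following assumptions are made.

\begin{enumerate}[\bf {A}1]
\item For all $j$, the state $x_j$ belongs to a known compact set $X$, $\|w_j\|\le T_s\rho_W$, and $|v_j|\le\rho_V$.
\item Each window contains $k$ switching instants at which the states $x_j$ are at mutual distance at least $\sigma>0$.
\end{enumerate}

The separation in A2 prevents the chattering caused by noise from being counted as new information. For the same reason, the estimator retains only a maximal set $\mathfrak I_m$ of switching instants of $\mathfrak W_m$ that are at least $T_0$ time units apart, where $T_0>0$ is a design parameter. The least-squares cost of \cite{BCG} then takes the form
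\begin{equation}\label{cost}
J_m=\gamma\|\hat x_{m-N}-\bar x_{m-N}\|^2
+\frac1{T_s}\sum_{j=m-N}^{m-1}\|\hat x_{j+1}-\varphi_{T_s}(\hat x_j)\|^2
+\sum_{j\in\mathfrak I_m}\left(h(\hat x_j)-\tau\right)^2 ,
\end{equation}
with $\gamma\in[0,1]$.

\vspace{.2cm}
\textbf{Problem $E_m$:} Given the prediction $\bar x_{m-N}$ and the set $\mathfrak I_m$, find a global minimizer $\hat x_{m-N|m},\ldots,\hat x_{m|m}$ of (\ref{cost}) with all the estimates in $X$. Then set $\bar x_{m-N+1}=\varphi_{T_s}(\hat x_{m-N|m})$.
\vspace{.2cm}

The problem is convex when the system is linear and $X$ is convex. Define
\[
e_m=\max_{j\in\mathfrak W_m}\|x_j-\hat x_{j|m}\|,\qquad \varepsilon=T_s+\rho_W+\rho_V .
\]

\begin{theorem}\label{th:mhe}
Let system (\ref{sys}) be $k$-crossing observable, let A1 and A2 hold, and let $T_0$ be sufficiently small in terms of $f$, $X$ and $\sigma$. There is a constant $a$, depending only on $f,h,\tau,k,X,L,\sigma,T_0$, such that
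\begin{equation}\label{rec}
e_m^2\le a\gamma\,e_{m-1}^2+a\,\varepsilon^2,\qquad m>N .
\end{equation}
Hence, if $a\gamma<1$,
\[
\limsup_{m\to\infty}e_m\le\left(\frac{a}{1-a\gamma}\right)^{1/2}(T_s+\rho_W+\rho_V).
\]
Moreover, in the linear case and for all sufficiently small $\varepsilon$, the smallest singular value of $\col(Ce^{A(j-m+N)T_s})_{j\in\mathfrak I_m}$ has a positive lower bound independent of $m$ and $T_s$.
\end{theorem}

By Theorems \ref{th:lin} and \ref{th:nl}, one can take $k=3n^2$, $k=2n^3$ or $k=2n$ in the respective generic classes. The last statement provides the uniform observability that is assumed in \cite{B<!---->CG}, with a margin that survives as $T_s\to0$.

\section{Examples}

\subsection*{Example 1: $2n-1$ crossings are not enough}

Let $n\ge2$ and write $x=(\xi,s)\in\R^{n-1}\times\R$. Fix $\xi^*\ne0$ and a smooth map $g:\R^{n-1}\to\R^{2n-2}$ such that $\|g\|<1/4$, $g(\xi)=(\xi,0)$ near $0$, and $g(\xi)=(0,\xi-\xi^*)$ near $\xi^*$. Take
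\[
f(x)=(0,1),\qquad h(x)=\tau+s\prod_{j=1}^{2n-2}\left(s-j-g_j(\xi)\right).
\]
The states $(0,0)$ and $(\xi^*,0)$ produce the same binary signal on $[-\frac12,2n-\frac32]$, with transversal crossings at $0,1,\ldots,2n-2$.

This ambiguity is robust. Nearby states $(\xi,0)$ and $(\tilde\xi,0)$ have the same crossing instants exactly when $g(\xi)=g(\tilde\xi)$. These are $2n-2$ equations in $2n-2$ unknowns, with nonsingular Jacobian at $(0,\xi^*)$. Under a perturbation of $(f,h)$ that is $C^1$-small near the two arcs, the threshold surface and the crossing instants undergo $C^1$-small changes. By the implicit function theorem, the solution persists. Hence, on an open set of systems, and in particular for all small $c$, two distinct states have the same binary signal on a window containing $2n-1$ crossings.

\subsection*{Example 2: undamped oscillators}

Consider the two-mass two-spring system of \cite{BCG}, with unit masses, stiffnesses $k_1,k_2>0$, and the displacement of the second mass as output. It is observable, and its frequencies satisfy $\omega_1^2+\omega_2^2=k_1+2k_2$ and $\omega_1^2\omega_2^2=k_1k_2$. The map from stiffnesses to frequencies is a local diffeomorphism where $k_1\ne2k_2$. Thus Theorem \ref{th:lin}(b) applies for almost every $(k_1,k_2)$.

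The exceptional set in Theorem \ref{th:lin}(b) cannot be removed. Let $d\ge2$ and $\omega=(1,\ldots,d)$, and excite only the first mode, with output amplitude larger than $|\tau|$. There are two crossings per period and $e^{2\pi A}=I$. Therefore $\rank(\Theta)\le2<n$, however many crossings are observed.

\subsection*{Example 3: the order of the bound in Theorem \ref{th:exp}}

Let $d=2$, $\theta_1/\theta_2\notin\Q$ and $M\ge2$. The $(M-1)^2$ numbers
\[
t=2\pi i\,(j/\theta_1+l/\theta_2),\qquad j,l=1,\ldots,M-1,
\]
are distinct, and each of $e^{\theta_1t}$ and $e^{\theta_2t}$ takes $M-1$ values on them. Hence they solve (\ref{common}) for suitable polynomials $P=R_1(Y_2)$ and $R_2(Y_1)$ of degree $M-1$. For $M_1=M_2=M$, the bound $3M(M-1)$ is therefore optimal up to a constant factor.

\section{Conclusions}

For generic systems, the number of threshold crossings that determines the state depends only on the order of the system. It is polynomial in $n$ for almost every observable linear system, and for almost every undamped one, with a constant nonzero threshold. It is $2n$ for flows with countably many equilibria and generic output maps, when the crossing states are distinct. These counts lead to MHE error bounds whose constants do not depend on the sampling interval.

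Some questions remain open. The counts in Theorem \ref{th:lin} are not claimed to be optimal; in case (a), a heuristic dimension count suggests $2n-2$. The exceptional sets are not explicit, so that the results do not certify a plant with given numerical parameters. Finally, the constant in Theorem \ref{th:mhe} is obtained by compactness and is not computed.

\appendix

\section*{Proofs}

Two standard facts are used without further comment. First, a real analytic set is a countable union of analytic submanifolds \cite{BM}. Second, a real valuation on a field extends to a real valuation on any larger field \cite{EP}. Here a real valuation is a real function $v$ on the nonzero elements such that $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min\{v(a),v(b)\}$. In particular, if a finite sum of nonzero terms vanishes, the least valuation of the terms is attained at least twice.

Let $D\subset\CC^d$ be a connected open set with coordinates $\theta_1,\ldots,\theta_d$, and let $K$ be the field of meromorphic functions on $D$. Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\CC$, with universal derivation $\dd:K\to\Omega$. Notice that $\dd$ is purely algebraic. Elements of $K$ are algebraically independent over $\CC$ if and only if their differentials are linearly independent over $K$. Each $\partial_a=\partial/\partial\theta_a$ induces a $K$-linear functional on $\Omega$, which maps $\dd b$ to $\partial_ab$. For a holomorphic function $\zeta$, put
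\[
\eta(\zeta)=e^{-\zeta}\,\dd(e^\zeta).
\]
The map $\eta$ is additive, hence $\Q$-linear, and all these functionals annihilate $\eta(\zeta)-\dd\zeta$.

The first lemma is due to Ax, and is the main step in the proof of \cite[Theorem 3]{Ax}. The argument is recalled for convenience.

\begin{lemma}\label{lem:ax}
If the holomorphic functions $\zeta_1,\ldots,\zeta_N$ are linearly independent over $\Q$ modulo constants, then the forms $\eta(\zeta_l)-\dd\zeta_l$ are linearly independent over $K$.
\end{lemma}

{\em Proof:} The Lie derivatives $b\,\dd\tilde b\mapsto(\partial_ab)\,\dd\tilde b+b\,\dd(\partial_a\tilde b)$ annihilate these forms. Applying them to a shortest linear relation, normalized to have a coefficient equal to $1$, shows that all its coefficients are constant. Write them as integer combinations of $\Q$-independent constants $c_j$. The relation becomes
\[
\sum_jc_j\,\dd u_j/u_j+\dd b=0,
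\]
where $b\in K$ and each $u_j$ is the exponential of an integer combination of the $\zeta_l$. By \cite[Proposition 4]{Ros}, a relation of this form with $\Q$-independent constants $c_j$ forces every $u_j$ to be algebraic over $\CC$, hence constant. All the integer combinations are then trivial, which is a contradiction. \hfill$\square$

\vspace{.3cm}
The next lemma is the key step. It says that, under a suitable valuation, the vectors $e^{\theta t_j}$ become distinct points of a plane in general position.

\begin{lemma}\label{lem:val}
Let $t_1,\ldots,t_k$, with $k\ge2$, be distinct holomorphic functions on $D$, and let $E\subset\Z^d\setminus\{0\}$ be finite. There exist a real valuation $v$ on $K$, a vector $\mu\in\Q^d$ with $\mu\cdot\alpha\ne0$ for all $\alpha\in E$, a vector $\nu\in\R^d$ with $\Q$-independent entries, and distinct points $(r_j,s_j)\in\R^2$ such that
\begin{equation}\label{plane}
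v(e^{\theta_at_j})=\nu_ar_j+\mu_as_j,\qquad a=1,\ldots,d,\quad j=1,\ldots,k .
\end{equation}
\end{lemma}

{\em Proof:} Let $F=\Q(\theta_1,\ldots,\theta_d)\subset K$, and let $b_1,\ldots,b_m$ be a basis of the $F$-span of $t_1,\ldots,t_k$. After dividing the basis by a common denominator, the coordinates of every $t_j$ are polynomials in $\theta$. For an element $\zeta$ with polynomial coordinates, let $[\zeta]\in\Q[U_1,\ldots,U_d]^m$ be the vector of these polynomials. Thus
\[
\zeta=[\zeta](\theta)\cdot b,\qquad [\theta_at_j]=U_a[t_j].
\]
Let $Z$ be the $\Q$-span of the functions $\theta_at_j$. Choose a basis $\zeta_1,\ldots,\zeta_N$ of $Z$ whose first $N_0$ elements form a basis of $Z\cap\CC$.

\textit{-- Step 1: the vectors $(\eta(\zeta_l),[\zeta_l](\theta))\in\Omega\oplus K^m$ are linearly independent over $K$.}

Suppose that $c_l\in K$ satisfy
\begin{equation}\label{two}
\sum_lc_l\,\eta(\zeta_l)=0,\qquad \sum_lc_l\,[\zeta_l](\theta)=0 .
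\end{equation}
Expand $\dd\zeta_l=\dd([\zeta_l](\theta)\cdot b)$ by the Leibniz rule. In $\sum_lc_l\,\dd\zeta_l$, the terms in $\dd b_1,\ldots,\dd b_m$ cancel by the second identity in (\ref{two}). Together with the first identity, this gives
\[
\sum_lc_l\left(\eta(\zeta_l)-\dd\zeta_l\right)=\sum_a\tilde c_a\,\dd\theta_a
\]
for some $\tilde c_a\in K$. The functional induced by $\partial_a$ annihilates the left-hand side, so that $\tilde c_a=0$ for every $a$. The forms with $l\le N_0$ are zero, and Lemma \ref{lem:ax} yields $c_l=0$ for $l>N_0$.

The constants $\zeta_1,\ldots,\zeta_{N_0}$ are independent over $\Q$. They are then independent over $F$, as one sees by clearing denominators and comparing coefficients. Hence their coordinate vectors $[\zeta_l](\theta)\in F^m$ are independent over $F$, and therefore over $K$. The second identity in (\ref{two}) now gives $c_l=0$ also for $l\le N_0$.

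\textit{-- Step 2: specialization to a rational point.}

Fix a basis of the $K$-span of the $\eta(\zeta_l)$. The vectors $(\eta(\zeta_l),[\zeta_l](U))$ then form a matrix with entries in $K[U_1,\ldots,U_d]$. By Step 1, one of its minors of order $N$ is nonzero at $U=\theta$, and so is a nonzero polynomial. Choose $\mu\in\Q^d$ at which neither this polynomial nor any of the forms $\alpha\cdot U$, $\alpha\in E$, vanishes. Then the vectors $(\eta(\zeta_l),[\zeta_l](\mu))$ are independent over $K$.

Let $\psi_1,\ldots,\psi_q$ be a basis of the $\Q$-subspace
\[
Z_\mu=\{\zeta\in Z:[\zeta](\mu)=0\}.
\]
The vectors $(\eta(\psi_l),0)$ are obtained from the previous ones through a rational matrix of rank $q$, so they are independent over $K$. Consequently, $e^{\psi_1},\ldots,e^{\psi_q}$ are algebraically independent over $\CC$.

\textit{-- Step 3: construction of the valuation.}

Choose $\nu\in\R^d$ with entries algebraically independent over $\Q$. Since the $t_j$ are distinct, so are the vectors $[t_j](\nu)\in\R^m$. Choose $\beta\in\R^m$ such that the numbers $r_j=\beta\cdot[t_j](\nu)$ are distinct.

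By algebraic independence, the field $\CC(e^{\psi_1},\ldots,e^{\psi_q})$ has a real valuation with $v(e^{\psi_l})=\beta\cdot[\psi_l](\nu)$. It is obtained by assigning to each polynomial the least weight of its monomials. Extend $v$ to $K$. The map
\[
\zeta\mapsto v(e^\zeta)-\beta\cdot[\zeta](\nu)
\]
is additive, hence $\Q$-linear, on $Z$, and it vanishes on $Z_\mu$. It therefore factors through $\zeta\mapsto[\zeta](\mu)\in\Q^m$, that is, it equals $\tilde\beta\cdot[\zeta](\mu)$ for some $\tilde\beta\in\R^m$. Taking $\zeta=\theta_at_j$ gives (\ref{plane}), with $s_j=\tilde\beta\cdot[t_j](\mu)$. \hfill$\square$

\vspace{.4cm}
{\em Proof of Theorem \ref{th:exp}:}

A single term has no zeros, so assume $M_1,M_2\ge2$, and let $k=3M_1(M_2-1)+1$. There are countably many choices for the sets of exponents of $P,R_1,\ldots,R_d$. It is thus enough to fix these sets, and to show that the $\theta$ for which (\ref{common}) has $k$ distinct solutions, for some nonzero coefficients, form a null set.

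\textit{-- Reduction to an analytic family.}

Consider the tuples made of $\theta\in\Lambda$, nonzero complex coefficients, and distinct $t_1,\ldots,t_k\in\CC$ solving (\ref{common}). They form a real analytic set. Suppose that its projection on $\Lambda$ is not null. By Sard's theorem, the projection is a submersion at some point of one of the analytic manifolds composing the set. Hence it has a local analytic section.

Since $\Lambda$ is a real form, the components of the section extend holomorphically to a connected open set $D\subset\CC^d$, and the equations persist. Thus $P,R_1,\ldots,R_d$ become Laurent polynomials over $K$ with the prescribed exponents. They vanish at $e^{\theta t_1},\ldots,e^{\theta t_k}$, where the $t_j$ are distinct holomorphic functions. Apply Lemma \ref{lem:val}, with $E$ the set of nonzero differences of exponents of $P$.

\textit{-- Counting in the plane.}

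To a term $c_\alpha Y^\alpha$ associate the affine function
\begin{equation}\label{aff}
(r,s)\mapsto v(c_\alpha)+(\nu\cdot\alpha)\,r+(\mu\cdot\alpha)\,s .
\end{equation}
By (\ref{plane}), its value at $(r_j,s_j)$ is the valuation of the term at $Y=e^{\theta t_j}$. Therefore, for each of $P,R_1,\ldots,R_d$, the minimum of the associated functions is attained at least twice at every point $(r_j,s_j)$.

Distinct exponents give distinct gradients in (\ref{aff}). Hence the set where the minimum for $P$ is attained at least twice is the union of the edges of a subdivision of the plane into at most $M_1$ convex polygons. The adjacency graph of the polygons is simple and planar, so there are at most $3M_1$ edges. Each edge lies on a line with direction $(\mu\cdot\alpha,-\nu\cdot\alpha)$, for some $\alpha\in E$.

Fix such a line and choose $a$ with $\alpha_a\ne0$. Let $\tilde\alpha$ be a nonzero difference of exponents of $R_a$. Since $\tilde\alpha_a=0$, the vectors $\alpha$ and $\tilde\alpha$ are linearly independent. Along the line, the slopes of the two corresponding functions (\ref{aff}) differ by
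\[
\nu\cdot\left((\mu\cdot\alpha)\,\tilde\alpha-(\mu\cdot\tilde\alpha)\,\alpha\right).
\]
The vector in parentheses is rational, and it is nonzero because $\mu\cdot\alpha\ne0$. As the entries of $\nu$ are $\Q$-independent, the difference is nonzero.

Thus the functions associated with $R_a$ restrict to at most $M_2$ affine functions of one variable with distinct slopes. Their minimum is attained more than once at no more than $M_2-1$ points. Summing over the edges gives $k\le3M_1(M_2-1)$, which is a contradiction. \hfill$\square$

\vspace{.4cm}
{\em Proof of Theorem \ref{th:lin}:}

Let $t_1,\ldots,t_k$ be distinct crossing instants of $x$ with $\rank(\Theta)<n$. Then there is $\xi\ne0$ such that
\begin{equation}\label{pair}
Ce^{At_j}\xi=0,\qquad Ce^{At_j}x-\tau=0,\qquad j=1,\ldots,k .
\end{equation}
By observability, $Ce^{At}\xi$ is not identically zero.

(a) Almost every $A$ has distinct eigenvalues. Suitably ordered, they form a vector $\theta$ in one of finitely many real forms of $\CC^n$, and locally $A\mapsto\theta$ is a submersion. Hence, for almost every $A$, the vector $\theta$ has the property in Theorem \ref{th:exp}.

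Equations (\ref{pair}) read $P(e^{\theta t_j})=Q(e^{\theta t_j})=0$, with
\[
P=\sum_{a=1}^np_aY_a\ne0,\qquad Q=\sum_{a=1}^nq_aY_a-\tau .
\]
If $p_a=0$, let $R_a=P$. Otherwise, let $R_a=p_aQ-q_aP$, whose constant term $-p_a\tau$ is nonzero. In both cases $R_a$ is nonzero, does not involve $Y_a$, and has at most $n$ terms. Theorem \ref{th:exp} gives $k\le3n(n-1)<3n^2$.

(b) Take $\theta=i\omega$ and $\Lambda=i\R^d$, and discard also the null set where the eigenvalues are not distinct. Now
\[
P=\sum_{a=1}^d\left(p_aY_a+\bar p_aY_a^{-1}\right)\ne0,\qquad
Q=\sum_{a=1}^d\left(q_aY_a+\bar q_aY_a^{-1}\right)-\tau .
\]
If $p_a=0$, let $R_a=P$. Otherwise, put $\kappa=p_a\bar q_a-q_a\bar p_a$ and write
\[
p_aQ-q_aP=\kappa Y_a^{-1}+\ell_1,\qquad \bar p_aQ-\bar q_aP=-\kappa Y_a+\ell_2 .
\]
Here $\ell_1$ and $\ell_2$ do not involve $Y_a$ and have nonzero constant terms. Let $R_a=\ell_1\ell_2+\kappa^2$, which vanishes at the common zeros of $P$ and $Q$.

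Suppose that $R_a=0$. Then $\kappa\ne0$, and $\ell_1,\ell_2$ are invertible Laurent polynomials. They are therefore monomials, hence constants. For $b\ne a$, their coefficients of $Y_b$ give
\[
p_aq_b-q_ap_b=0,\qquad \bar p_aq_b-\bar q_ap_b=0,
\]
and $\kappa\ne0$ implies $p_b=q_b=0$. So both $x$ and $\xi$ excite only mode $a$, and $Ce^{At}x=\rho\cos(\omega_at+\phi)$ for some $\rho$ and $\phi$. The crossings occur at the phases $\pm\vartheta$, where $\cos\vartheta=\tau/\rho\ne0$. Since the crossing states are not all equal, both phases occur and $\sin\vartheta\ne0$. As $\sin2\vartheta\ne0$, a sinusoid of frequency $\omega_a$ vanishing at both phases is identically zero. This contradicts $P\ne0$.

Hence every $R_a$ is nonzero. Its exponents lie in the $1$-norm ball of radius $2$ of $\Z^{d-1}$, which has $2d(d-1)+1$ points. Since $P$ has at most $2d$ terms, Theorem \ref{th:exp} gives $k\le12d^2(d-1)<2n^3$. \hfill$\square$

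\vspace{.4cm}
{\em Proof of Proposition \ref{prop}:}

Let $k=2n-1$. Consider the analytic set of the tuples $(\xi,t_1,\ldots,t_k)$ such that $\|\xi\|=1$, the $t_j$ are distinct modulo $T_p$, and $Ce^{At_j}\xi=0$ for all $j$. By observability, its projection on the unit sphere has countable fibres. Hence it is a countable union of manifolds of dimension at most $n-1$.

If the claim fails for $c$, there are such a tuple and an initial state $x$ for which
\[
\pi_c(t_j)=Ce^{At_j}x+z_u(t_j)-\tau,\qquad j=1,\ldots,k,
\]
where $z_u$ is the forced output, a $C^1$ function. Adding a multiple of $\xi$ to $x$ does not alter these equations, so one can assume $x\cdot\xi=0$. By trigonometric interpolation, $c$ is a $C^1$ function of $(t_1,\ldots,t_k,x)$. The exceptional $c$ thus lie in countably many $C^1$ images of manifolds of dimension at most $2n-2$, which are null in $\R^{2n-1}$. \hfill$\square$

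\vspace{.4cm}
{\em Proof of Theorem \ref{th:nl}:}

Three preliminary observations are needed.

First, suppose that each point of a manifold of dimension less than $N$ defines, smoothly, $N$ linearly independent affine equations in $c$. Then almost no $c$ solves any of these systems. In fact, the pairs made of a point and a solution form a manifold whose dimension is less than that of $c$. Such a manifold of parameters will be called a \emph{family}.

Second, the values of $h_c$ at up to $4n$ distinct points are independent affine functions of $c$. The same holds for the values together with one nonzero directional derivative at each of $2n-1$ distinct points. Both facts follow from polynomial interpolation.

Third, periods need not be counted as parameters. If $\varphi_{T^*}(x^*)=x^*$ and $f(x^*)\ne0$, the implicit function theorem solves $f(x^*)\cdot(\varphi_T(x)-x)=0$ for $T$ near $(x^*,T^*)$. Hence the pairs $(x,T)$ with $\varphi_T(x)=x$ and $f(x)\ne0$ lie on the graphs of countably many smooth functions $T(x)$, defined on open sets.

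Since the equilibria are countable, for almost every $c$ none of them satisfies $h_c=\tau$. Only such $c$ are considered.

(i) Let $k=2n$, and suppose that $x\ne\tilde x$ have the common crossing instants $t_1,\ldots,t_k$. Put $p_j=\varphi_{t_j}(x)$ and $\tilde p_j=\varphi_{t_j}(\tilde x)$. The $p_j$ are distinct, and $p_j\ne\tilde p_j$. After a time shift, $t_1=0$. These configurations will be covered by countably many families. In each family, the equation $h_c=\tau$ is imposed once at each of the distinct points among the $p_j$ and $\tilde p_j$, and the parameters are restricted to the open set where these points remain distinct.

\textit{-- Case 1: $\tilde x$ is not on the orbit of $x$.}

Let $\tilde k$ be the number of distinct points among the $\tilde p_j$, so that there are $k+\tilde k$ equations. If $\tilde p_j=\tilde p_l$ with $j\ne l$, then $\tilde x$ is periodic and $t_j-t_l$ is an integer multiple of its least period $T(\tilde x)$. Fix the pattern of coincidences, the integers and the function $T$. The remaining parameters are $x$, $\tilde x$ and $\tilde k-1$ instants. Their number is $2n+\tilde k-1<k+\tilde k$.

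\textit{-- Case 2: $\tilde x=\varphi_s(x)$ for some $s$.}

Now the $\tilde p_j$ are also distinct. Draw an arc from $j$ to $l$ whenever $\tilde p_j=p_l$, and let $r$ be the number of arcs. There are $2k-r$ equations. The graph has no loops, and each vertex has at most one incoming and one outgoing arc. It therefore consists of $k-r$ paths, counting isolated vertices, and of $q\le k/2$ cycles.

Along an arc, $t_l-t_j-s$ is zero or an integer multiple of the least period $T(x)$. Fix the graph, the integers and the function $T$. All the instants are then determined by $x$, $s$ and one instant for each component not containing the vertex $1$.

If $q=0$, the number of parameters is $n+1+(k-r-1)<2k-r$. If $q\ge1$, summing along a cycle shows that $x$ is periodic and that $s$ is a rational multiple of $T(x)$. Fixing this rational number, the number of parameters is
\[
n+(k-r+q-1)\le2k-r-1 .
\]
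In all cases there are fewer parameters than equations, and (i) follows.

(ii) Let $k=2n-1$, and again shift time so that $t_1=0$. If $\Theta\xi=0$ with $\|\xi\|=1$, then at each $p_j$ the function $h_c$ equals $\tau$ and has zero derivative along the nonzero vector $(\partial\varphi_{t_j}/\partial x)\,\xi$. These are $2k$ independent equations. The parameters $x,\xi,t_2,\ldots,t_k$ range over a manifold of dimension $n+(n-1)+(k-1)=2k-1$.

(iii) Let $k=n+1$, fix $x$, and repeat the argument for (i) without the time shift. In Case 1 there are $n+\tilde k<k+\tilde k$ parameters. In Case 2 there are $1+k-r$ parameters if $q=0$, and $k-r+q$ otherwise; both numbers are less than $2k-r$. Hence, for each $x$, the exceptional $c$ form a null set. The set of exceptional pairs $(x,c)$ is the projection of a locally closed set, so it is $\sigma$-compact and measurable. Fubini's theorem concludes the proof. \hfill$\square$

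\vspace{.4cm}
{\em Proof of Theorem \ref{th:mhe}:}

The symbol $\lesssim$ denotes an inequality up to a constant with the same dependence as $a$. Since $e_m$ does not exceed the diameter of $X$, it is enough to prove (\ref{rec}) when $\varepsilon$ is smaller than such a constant. In particular, assume $\varepsilon\le1$.

\textit{-- A uniform observability inequality.}

Let $X_1$ be the set of points at distance at most $1$ from $X$. Let $x,\tilde x\in X_1$ and $t_1,\ldots,t_k\in[0,L]$, and suppose that the points $\varphi_{t_l}(x)$ are at mutual distance at least $\sigma/4$. Then
\begin{equation}\label{unif}
\|x-\tilde x\|\lesssim\max_l\left(|h(\varphi_{t_l}(x))-\tau|+|h(\varphi_{t_l}(\tilde x))-\tau|\right).
\end{equation}
Otherwise, there is a sequence of such data, with $x\ne\tilde x$, along which the ratio of the right-hand side to the left-hand side tends to zero. Pass to a subsequence on which $x$, $\tilde x$, the $t_l$ and $\xi=(\tilde x-x)/\|\tilde x-x\|$ converge. In the limit, the $t_l$ are crossing instants of both states, and the crossing states of $x$ are distinct. By $k$-crossing observability, the limits of $x$ and $\tilde x$ coincide. The difference quotients then give $\Theta\xi=0$, contradicting $\rank(\Theta)=n$.

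\textit{-- Upper bound on the optimal cost $J_m^\circ$.}

One step of (\ref{disc}) moves the state by at most $bT_s$, where $b$ depends only on $f$ and $X$. At a switching instant $j$, the threshold lies between $z_j$ and $z_{j+1}$. Therefore
\begin{equation}\label{sw}
|h(x_j)-\tau|\le\rho_V+|h(x_{j+1})-h(x_j)|\lesssim\varepsilon .
\end{equation}
Moreover, $\mathfrak I_m$ has at most $L/T_0+1$ elements, and
\[
T_s^{-1}\sum_{j=m-N}^{m-1}\|w_j\|^2\le L\rho_W^2,\qquad
\|x_{m-N}-\bar x_{m-N}\|\lesssim e_{m-1}+\varepsilon .
\]
Evaluating (\ref{cost}) on the true trajectory gives
\begin{equation}\label{up}
J_m^\circ\lesssim\gamma\,e_{m-1}^2+\varepsilon^2 .
\end{equation}

\textit{-- Bound on the error.}

Write $x=x_{m-N}$, $\tilde x=\hat x_{m-N|m}$ and $t_j=(j-m+N)T_s$. The maps $\varphi_t$, $t\in[0,L]$, are uniformly Lipschitz on bounded sets. A telescoping sum and the Cauchy--Schwarz inequality then yield, for all $j\in\mathfrak W_m$,
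\begin{equation}\label{dev}
\|x_j-\varphi_{t_j}(x)\|\lesssim\rho_W,\qquad
\|\hat x_{j|m}-\varphi_{t_j}(\tilde x)\|\lesssim(NT_sJ_m^\circ)^{1/2}\lesssim(J_m^\circ)^{1/2}.
\end{equation}
By maximality of $\mathfrak I_m$, each of the $k$ instants in A2 is less than $T_0$ time units away from an element of $\mathfrak I_m$. If $bT_0\le\sigma/4$, this gives $k$ elements of $\mathfrak I_m$ at which the states $x_j$ are at mutual distance at least $\sigma/2$. For small $\varepsilon$, the corresponding points $\varphi_{t_j}(x)$ are at mutual distance at least $\sigma/4$. At these instants, (\ref{cost}), (\ref{sw}) and (\ref{dev}) give
\[
|h(\varphi_{t_j}(x))-\tau|\lesssim\varepsilon,\qquad
|h(\varphi_{t_j}(\tilde x))-\tau|\lesssim(J_m^\circ)^{1/2}.
\]
By (\ref{unif}), $\|x-\tilde x\|\lesssim\varepsilon+(J_m^\circ)^{1/2}$. By (\ref{dev}), the same bound holds for $e_m$. Combining it with (\ref{up}) proves (\ref{rec}), and the asymptotic bound follows by iteration.

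Finally, in the linear case, apply (\ref{unif}) at the same instants with $\tilde x=x+\xi$, where $\|\xi\|=1$. This gives
\[
1\lesssim\varepsilon+\max_{j\in\mathfrak I_m}|Ce^{At_j}\xi| ,
\]
which for small $\varepsilon$ is the claimed bound on the smallest singular value. \hfill$\square$

\end{document}
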